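# A filter continuation approach for square systems of nonlinear equations with few objective equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie, Lai, Zhu and Zhang split a nonlinear system into $n_0$ objective equations and constraints with independent gradients, and give a convergence theorem without a rate. We treat square systems with a bounded Lipschitz Jacobian under a uniform version of their rank assumption. If the least singular value is at least $\mu$ on a level set, the known bounds for Newton and Gauss–Newton methods are of order $\mu^{-2}$. For $n_0=2$ we lower this to $\mu^{-1}$ evaluations, up to logarithms, which is the optimal exponent for deterministic methods. For every fixed $n_0\ge2$ and $0<\alpha<2^{1-n_0}$, and without assuming nonsingularity, a randomized method finds an approximate solution or a point with least singular value at most $\mu$ in $\mu^{-2+\alpha}$ expected evaluations, up to logarithms. The bounds do not depend on the dimension, and the splitting may change from point to point.

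*Keywords:* Nonlinear equations; Equality constraints; Filter; Continuation; Evaluation complexity

## 1. Introduction

This paper concerns the square system of nonlinear equations
$$c_i(x)=0,\qquad i=1,\dots,n,\quad x\in\mathbb R^n. \tag{1.1}$$
Its Jacobian $J(x)$ has singular values $s_1(x)\le\dots\le s_n(x)$, Lipschitz constant $L$ and norm at most $M$. For a starting point $x_0$, put $\Delta=\|c(x_0)\|>0$ and $X=\{x:\|c(x)\|<2\Delta\}$. Norms are Euclidean or spectral. An *evaluation* returns $c$ and $J$ at one point, and arithmetic is not counted. Three lines of work bear on the cost of solving (1.1).

The first linearizes the equations. If $s_1\ge\mu$, the methods of Nesterov [2] and of Polyak and Tremba [3] reach quadratic convergence after $O(L\Delta/\mu^2)$ evaluations. Yudin and Gasnikov [4] show that this order is optimal for Gauss–Newton-type methods, using one equation in many unknowns. To our knowledge it is also the best published bound for the square systems treated here.

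The second follows the curve on which $c(x)$ is parallel to $c(x_0)$ [5,6]. The step length is then governed by the conditioning of that curve [7,8].

The third splits the indices into a set $S_1$ of size $n_0$ and its complement $S_2$, and considers
$$\min\ \sum_{i\in S_1}c_i(x)^2\quad\text{subject to}\quad c_j(x)=0,\ j\in S_2. \tag{1.2}$$
Nie, Lai, Zhu and Zhang [1] apply a line search filter [9] to (1.2), changing the splitting at every step. Their Theorem 2 assumes, among other things, bounded iterates and independent constraint gradients. It asserts that the KKT residual has lower limit zero, and that a solution is obtained if all gradients are independent. It gives no rate. Variants with global convergence appear in [10,11].

At a KKT point of (1.2) that does not solve (1.1), the Jacobian is singular. We therefore use the following outcomes.

**Definition 1.** A point $x$ is an *$\epsilon$-solution* if $\|c(x)\|\le\epsilon$. It is *$\mu$-singular* if $s_1(x)\le\mu$.

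Suppose that at each point of $X$ some $n-n_0$ rows of $J$ have least singular value at least $\sigma$, and let $\mu\le\min\{\sigma,L\Delta/\sigma\}$. Omitting logarithms, we prove the following.

* If $n_0=2$ and $s_1\ge\mu$ on $X$, an $\epsilon$-solution is found deterministically in $O\big(L\Delta/(\sigma\mu)+M/\mu\big)$ evaluations (Theorem 1). No deterministic method has a better power of $\mu$ in all dimensions (Proposition 1).
* For fixed $n_0\ge2$ and $0<\alpha<2^{1-n_0}$, an $\epsilon$-solution or a $\mu$-singular point is found in $O\big(L\Delta\mu^{-2}(\mu/\sigma)^\alpha\big)$ expected evaluations (Theorem 2). No lower bound on $s_1$ is assumed.

These results concern new algorithms, which use known bounds $L,M,\sigma$. They sharpen the alternative in [1] between a solution and dependent gradients. A $\mu$-singular point need not be an approximate KKT point of (1.2), and we claim no rate for finding one. For comparison, $\epsilon$-stationary points of smooth functions cost $\epsilon^{-1}$ evaluations in the plane [12], but $\epsilon^{-2}$ in every fixed dimension from seven on [13].

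Several ingredients have precedents. Parity arguments underlie simplicial continuation [6], and Henderson [14] continues manifolds from the boundary of a union of balls. Sampling before descent is due to Aldous [15] and was used for smooth functions by Vavasis [16]. Our distance penalty resembles the unreachable points of [12]. Averaging over random paths is standard for polynomial systems [17], and our line search is related to [18].

Section 2 describes the algorithms and Section 3 analyzes them. Section 4 contains the lower bound and some remarks.

## 2. Filter and line search algorithms for the system of nonlinear equations

Throughout, $2\le n_0<n$ and $0<\mu\le\min\{\sigma,L\Delta/\sigma\}$. Put $\Lambda=\log(2+M/\mu+L\Delta/\mu^2)$. Dividing $c$ by $L$ leaves our bounds unchanged, so **we take $L=1$ in the algorithms and their analysis**. Let $\tau=\mu^2/4\le\Delta/4$.

For a unit vector $v$, let $P$ have $n-1$ orthonormal columns orthogonal to $v$, and let $a_1(x)\le a_2(x)$ be the two least singular values of $P^TJ(x)$. The functions $a_i$ and $s_i$ are 1-Lipschitz.

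Both algorithms solve some equations locally, as constraints. Let $G=B^T(c-y)$, where $B$ has $n-j$ orthonormal columns and $y\in\mathbb R^n$. Suppose that $G'(x)$ has least singular value at least $b>0$ and that $\|G(x)\|\le b^2/400$. Let $V$ be an orthonormal basis matrix of $\ker G'(x)$, and put $r=b/20$. For $p\in\mathbb R^j$ with $\|p\|\le r$, the iteration
$$z^0=x+Vp,\qquad z^{l+1}=z^l-G'(x)^+G(z^l) \tag{2.1}$$
converges to a zero $z(p)$ of $G$ (Lemma 1). We call $z(\cdot)$ the *chart* $(G,x,b)$.

### 2.1. Two objective equations

Take $v=c(x_0)/\Delta$, $f=v^Tc$ and $\theta=\|P^Tc\|$. The curve $\theta=0$ may bend sharply and nearly touch itself, but it lies locally on a nearly flat surface. We look only for points where it crosses the boundary of a union of balls.

With a small absolute constant $\kappa$, put
$$b(x)=\min\Big\{a_2(x),\ \frac{f(x)}M,\ \max\Big(\mu,\frac{\Delta-f(x)}M\Big)\Big\},\qquad \delta=\kappa^3\Big(\frac\tau M\Big)^2,\qquad \eta=\frac{\kappa\delta}M .$$
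The *filter* is a list of centres and radii $(x_i,r_i)$. Write $b_i=b(x_i)$. Two entries are *neighbours* if $\|x_i-x_k\|\le3\kappa\max(b_i,b_k)$. A point is *acceptable* if
$$\theta(x)\le\delta,\qquad 0<f(x)\le\Delta+\tau,\qquad \|x-x_i\|\ge r_i/2\ \text{ for all } i. \tag{2.2}$$

Each entry supplies *trial points* on its sphere $\|x-x_i\|=r_i$, computed to accuracy $\eta$.

* The entry is *small* if $b_i\le\mu$. Its trial points are the two intersections of its sphere with the one-dimensional chart $(P^Tc,x_i,b_i)$.
* Otherwise it is *large*. Choose $P=(g,B)$ so that the rows of $P^TJ(x_i)$ are orthogonal and of nondecreasing length, and put $\ell=g^Tc$. The two-dimensional chart $(B^Tc,x_i,b_i)$ meets the sphere in a closed curve $\zeta(\omega)$, where $\omega$ is the polar angle of $p$. Its intersections with the neighbours' spheres are called *corners*, and they are trial points. For each ordered pair of computed corners at which $\ell$ has opposite signs, bisect the counterclockwise angle interval between them, keeping opposite signs, down to length $\eta/r_i$. One endpoint is a further trial point.

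**Algorithm 1** (filter continuation).

*Step 0.* Set $x=x_0$ and start with an empty filter.

*Step 1.* If $f(x)\le\tau$, go to Step 4.

*Step 2.* Add $x$ as a new entry $x_k$. Choose $r_k\in[\kappa b_k,1.1\kappa b_k]$ so that, for every neighbour $i$,
$$\big|\,r_k+r_i-\|x_k-x_i\|\,\big|\ge\kappa b_k/5000. \tag{2.3}$$

*Step 3.* Compute the trial points of the new entry and recompute those of its neighbours. Let $x$ be an acceptable trial point of any entry, and go to Step 1.

*Step 4.* Take Newton steps until $\|c(x)\|\le\epsilon$.

### 2.2. Any fixed number of objective equations

The symbols $\delta$ and $\kappa$ take new values here. Write $q=n_0$, fix an integer $D\ge1$, and put
$$K=(\sigma/\mu)^{2^{1-q}},\quad H=K^{1/D},\quad T_j=\mu K^{2^{j-1}},\quad N_j=\Big\lceil\frac{T_j}{\mu K}\Big\rceil,\quad \delta=\frac{10^{-6}\mu^3}M .$$
Thus $T_q=\sigma$. The procedures below are used only if $H\ge10^6$.

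Order the pairs $(j,k)$, $2\le j\le q$, $0\le k\le D$, lexicographically. For the $\nu$th pair put
$$R_{j,k}=\frac{T_jH^k}{20K},\qquad \kappa_{j,k}=1000^{-\nu},\qquad \rho_{j,k}=\kappa_{j,k}\,\mu R_{j,k}.$$
Successive values of $R$ grow by a factor of at least $10^6$, and those of $\rho$ by at least $1000$. Also $R_{2,0}=T_1/20$ and $\rho_{2,0}\ge50\mu^2$.

To follow a segment of residuals that ends at $y$, we keep a unit vector $v$ and a remaining length $t$ with
$$\|c(x)-y-tv\|\le\delta. \tag{2.4}$$

**Curve step** (used when $t>\tau$ and $s_1(x)>\mu$). Put
$$\beta=\tfrac12\min\{s_2(x),T_1\},\qquad b=\min\{a_1(x),\beta\},\qquad m=\mu\beta/b .$$
Take the chart $(P^T(c-y),x,b)$, oriented so that $v^TJ(x)V<0$, and let $F(p)=v^T(c(z(p))-y)$. Draw $p_*$ uniformly from $[r/2,r]$. Divide $[0,p_*]$ into $I$ cells of equal length $h\in[\delta/(20M),\delta/(10M)]$.

When $z(ih)$ is needed, compute it to accuracy $\mu h/(20M)$. Let $F_i$ be the value of $v^T(c-y)$ at the computed point, and put $\Phi_i=F_i+imh/4$.

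1. If $\Phi_I\le\Phi_0$, set $i=I$. Otherwise find by bracketing an index $0<i<I$ with $\Phi_i\le\min\{\Phi_0,\Phi_{i-1},\Phi_{i+1}\}$.
2. If $F_i>\delta/4$, move to point $i$ and set $t=F_i$. Otherwise find by bisection $l\le i$ with $F_{l-1}>\delta/4\ge F_l$, move to point $l$, and set $t=0$.

**Track$(j)$.** While $t>0$, perform the first applicable operation.

1. If $s_1(x)\le\mu$, stop the whole algorithm.
2. If $t\le\tau$, apply Newton's method until $\|c(x)-y\|\le\delta$, and set $t=0$.
3. If $s_{i+1}(x)\ge T_i$ for some $2\le i<j$, replace $t$ by $\max\{0,t-\rho_{i,D}\}$ and call Move$(i,D)$ with target $y+tv$.
4. Take a curve step.

**Move$(j,k)$.** Write $R,\rho,\kappa$ for the parameters of $(j,k)$, and use primes for those of $(j,k-1)$. The input is a point $x$ and a target $y$ with
$$\|c(x)-y\|\le\rho+\delta,\qquad\text{and}\quad s_{j+1}(x)\ge20R\ \text{ if }k\ge1. \tag{2.5}$$
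If $k=0$, apply Track$(2)$ to the segment from $c(x)$ to $y$. If $k\ge1$, proceed as follows.

1. Let $U$ hold the left singular vectors of $J(x)$ for $s_1,\dots,s_j$, and let $B$ hold the others. In the chart $(B^T(c-y),x,20R)$ put
$$\varphi(p)=U^T(c(z(p))-y),\qquad \psi(p)=\|\varphi(p)\|+\kappa'\mu\|p\|/16 .$$
2. Take $p_0=0$ and independent uniform points $p_1,\dots,p_{N_j}$ in $\|p\|\le R$. Compute each $z(p_l)$ to accuracy $\delta/M$. Move to the computed point $\bar x$, with coordinate $\bar p$, whose computed value of $\psi$ is least. Put $\bar y=y+UU^T(c(\bar x)-y)$ and $d=\|\bar y-y\|$.
3. If $d>\rho'$, let $e=(y-\bar y)/d$. Draw $o$ uniformly from the ball of radius $\rho'/4$ in $\operatorname{range}U\cap e^\perp$, and put $y(u)=\bar y+o+ue$. Call Move$(j,k-1)$ with target $y(\rho'/2)$. Then apply Track$(j)$ to the segment from $y(\rho'/2)$ to $y(d-\rho'/2)$.
4. Call Move$(j,k-1)$ with target $y$.

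**Algorithm 2** (sampling with line search).

*Step 0.* Set $x=x_0$ and $t_0=\Delta$. If $H<10^6$, go to Step 2.

*Step 1.* While $t_0>0$, replace $t_0$ by $\max\{0,t_0-\rho_{q,D}\}$ and call Move$(q,D)$ with target $t_0c(x_0)/\Delta$.

*Step 2.* Until $\|c(x)\|\le\epsilon$ or $s_1(x)\le\mu$, replace $x$ by $x-\min\{1,\mu^2/\|c(x)\|\}J(x)^{-1}c(x)$.

## 3. Convergence properties of the algorithms

The following assumptions hold throughout this section.

**Assumption 1.** The map $c$ is continuously differentiable on $\mathbb R^n$, $J$ is $L$-Lipschitz, and $\|J\|\le M$.

**Assumption 2.** At each $x\in X$, some $n-n_0$ rows of $J(x)$ form a matrix with least singular value at least $\sigma$.

The rows may depend on $x$ in any way. We use only the consequences $\sigma\le M$ and $s_{n_0+1}\ge\sigma$ on $X$.

**Lemma 1.** *For a chart $(G,x,b)$, let $Q=\{x+Vp+w:\|p\|\le r,\ \|w\|\le r,\ V^Tw=0\}$.*

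(i) *The point $z(p)$ is the only zero of $G$ in $Q$ with coordinate $p$. It and the iterates (2.1) have $\|w\|\le r/10$. Moreover $\|z^l-z(p)\|\le10^{-l}r$ and $\|z(0)-x\|\le1.1\|G(x)\|/b$.*

(ii) *The chart is $C^1$, $V^Tz'$ is the identity, and $\|z'(p)-V\|\le1.1\|z(p)-x\|/b$.*

(iii) *For the chart in Move$(j,k)$, $\|\varphi(0)\|\le1.1\|c(x)-y\|$. If $0<s_1\le s_j\le b/4$ at $z(p)$, then $|\det\varphi'(p)|\le2^js_1\cdots s_j$ there.*

**Proof.** On $Q$ we have $\|J-J(x)\|\le\sqrt2r<0.071b$. Hence $w\mapsto w-G'(x)^+G(x+Vp+w)$ is a contraction with constant $0.071$. It moves $0$ by at most $(\|G(x)\|+\|p\|^2/2)/b\le0.075r$. This gives (i).

On the orthogonal complement of $V$, the matrix $G'(z)$ has least singular value at least $0.929b$. The implicit function theorem and the identity $G'(z)(z'-V)=(G'(x)-G'(z))V$ give (ii).

In (iii), $U^TJ(x)$ vanishes on the complement of $V$, so (i) gives the bound on $\varphi(0)$. In the singular bases of $J(x)$ write
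$$J(z)=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad \|A_{12}\|,\|A_{21}\|\le0.071b,\quad \|A_{22}^{-1}\|\le1.1/b .$$
Then $\varphi'=A_{11}-A_{12}A_{22}^{-1}A_{21}$, and
$$J(z)^{-1}=\begin{pmatrix}\mathrm{Id}\\-A_{22}^{-1}A_{21}\end{pmatrix}(\varphi')^{-1}\begin{pmatrix}\mathrm{Id}&-A_{12}A_{22}^{-1}\end{pmatrix}+\begin{pmatrix}0&0\\0&A_{22}^{-1}\end{pmatrix}.$$
Let $\tilde s_i$ be the $i$th least singular value of $\varphi'$. Weyl's inequality gives $1/s_i\le1.01/\tilde s_i+1.1/b$, so $\tilde s_i\le2s_i$. □

**Lemma 2.** *We have $s_i\le a_i\le s_{i+1}$. If $J$ is nonsingular, then*
$$\|J^{-1}v\|\le\frac{a_1}{s_1s_2},\qquad \|J^{-1}v\|\le\frac{a_2}{s_1s_3}. \tag{3.1}$$

**Proof.** The first claim is interlacing. The pseudoinverse of $P^TJ$ is $J^{-1}P$ followed by orthogonal projection onto $(J^{-1}v)^\perp$. Let $w_1,w_2$ be its right singular vectors for $1/a_1,1/a_2$.

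The matrix $J^{-1}$ maps the orthonormal pair $v,Pw_1$ to vectors spanning area $\|J^{-1}v\|/a_1$, which is at most $1/(s_1s_2)$. It maps $v,Pw_1,Pw_2$ to vectors spanning volume $\|J^{-1}v\|/(a_1a_2)\le1/(s_1s_2s_3)$. Now use $a_1\le s_2$. □

### 3.1. Analysis of Algorithm 1

In this subsection $n_0=2$ and $s_1\ge\mu$ on $X$. Let $X_0$ be the component of $X$ containing $x_0$.

A lift under $c$ of a unit-speed segment in the ball $\|y\|<2\Delta$ has speed at most $1/\mu$, so it extends to the end of the segment. A local homeomorphism from a connected open set into a ball that lifts all segments is a homeomorphism onto the ball (see [19, Section 5.3]). Thus $c|_{X_0}$ has a $C^1$ inverse, which is $1/\mu$-Lipschitz. The zeros of $\theta$ in $X_0$ form the single curve $\xi(t)=c^{-1}(tv)$, with $\xi(\Delta)=x_0$.

The constants in the geometric $O(\cdot)$ estimates below do not depend on $\kappa$.

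**Lemma 3.** *Let $\kappa$ be small enough. Then all entries and trial points lie in $X_0$, each entry has at most 200 neighbours, and Step 2 can be carried out. The following hold even after each radius is changed by at most $\eta$.*

(a) *The chart of a small entry meets its sphere in exactly two points.*

(b) *For a large entry, $\zeta$ is a regular closed $C^1$ curve, and it meets each neighbour's sphere in zero or two points.*

*Such a change moves $\zeta$ and all these points by $O(\eta)$. The trial points of one entry cost $O(\Lambda^3)$ evaluations.*

**Proof.** Every entry has $b_i\ge\tau/M$. Within distance $b_i/10$ of $x_i$ we have $\|c\|\le\delta+1.1f(x_i)<2\Delta$. By induction these balls lie in $X_0$.

The two-dimensional chart exists at every entry, small or large. By Lemma 1, for $\|p\|\le4\kappa b_i$,
$$z(p)=x_i+Vp+w(p),\qquad \|w\|=O(\kappa^2b_i),\quad \|w'\|=O(\kappa). \tag{3.2}$$
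The same holds for the one-dimensional chart of a small entry.

Since $b$ is 1-Lipschitz, a neighbour has $b_k/b_i=1+O(\kappa)$. It is within $\delta/\mu\le\kappa^3b_i$ of $\xi(f(x_k))$, which lies on the chart. By (2.2) and (3.2), the projections of the neighbours to the chart plane are at least $0.48\kappa b_i$ apart and lie in a disc of radius $3.1\kappa b_i$. Their number is at most $(3.34/0.24)^2<200$. Hence (2.3) excludes a set of radii of measure at most $0.08\kappa b_k$, and a radius can be chosen.

For a unit vector $e$, (3.2) shows that $\varrho\mapsto\|z(\varrho e)-x_i\|$ equals $r_i$ for exactly one $\varrho>0$, with derivative $1+O(\kappa)$ there. This proves (a). It also shows that $\zeta$ is within $O(\kappa r_i)$ of the round circle in the $C^1$ norm.

For a neighbour at distance $d$, the function $\|\zeta(\omega)-x_k\|^2-r_k^2$ is therefore within $O(\kappa r_i^2)$, in the $C^1$ norm, of
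$$2r_id\,\big(\gamma-\cos(\omega-\omega_k)\big),\qquad \gamma=\frac{r_i^2+d^2-r_k^2}{2r_id},$$
where $\omega_k$ is the polar angle of $V^T(x_k-x_i)$. Now
$$1-\gamma=\frac{(r_k+r_i-d)(r_k-r_i+d)}{2r_id},\qquad 1+\gamma=\frac{(r_i-r_k+d)(r_i+r_k+d)}{2r_id}.$$
We have $d\ge0.49\kappa b_i$ and $|r_i-r_k|\le0.12\kappa b_i$. Together with (2.3), this bounds $|1\pm\gamma|$ below by an absolute constant.

So, for small $\kappa$, the function either has no zero or has exactly two. Each zero lies in a known interval on which the derivative has modulus at least a constant times $r_i^2$. This proves (b) and the $O(\eta)$ dependence on the radii.

A trial point needs at most a bisection in $\omega$, an inner bisection in $\varrho$, and iteration (2.1). Each has $O(\Lambda)$ steps, and an entry has a bounded number of trial points. □

**Lemma 4.** *For small enough $\kappa$, Step 3 always finds an acceptable point.*

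**Proof.** Change the radii one after another, by at most $\eta$, so that $\xi([0,\Delta])$ meets every sphere transversally, away from its endpoints and from the other spheres. This is possible by Sard's theorem for $C^1$ functions of one variable. Let $\Omega$ be the union of the resulting open balls.

By the definition of $b$, every closed ball lies in $\{f>0\}$, and every large one lies in $\{f<\Delta\}$. Thus $\xi(\Delta)\in\Omega$ and $\xi(0)\notin\overline\Omega$. Consequently $\xi((0,\Delta))$ meets $\partial\Omega$ an odd number of times.

If one of these crossings is on a small sphere, a trial point lies within $O(\eta)$ of it. Since $M\eta=\kappa\delta$ and $\eta\le\kappa^3r_k$ for all $k$, that point satisfies (2.2).

Otherwise some large sphere carries an odd number of the crossings. Its intersections with $\xi$ are exactly the zeros of $\ell\circ\zeta$. These zeros are simple: if $(\ell\circ\zeta)'=0$ at one of them, then $P^TJ\zeta'=0$, so $\xi'$ is parallel to $\zeta'$ and tangent to the sphere. In particular the whole closed curve carries an even number of zeros.

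The corners cut $\zeta$ into open arcs, each lying wholly in $\Omega$ or wholly in $\partial\Omega$. Hence some arc in $\partial\Omega$ has an odd number of zeros. Its ends are two distinct corners at which $\ell$ has opposite signs.

If $|\ell|\le\delta/2$ at one of the corresponding computed corners, that corner satisfies (2.2). If not, both computed signs are correct, and the computed corners are at least $\delta/M=\eta/\kappa$ apart. One of the two arcs bisected between them is then within $O(\eta)$ of our arc. Bisection ends at two points $O(\eta)$ apart where $\ell$ changes sign. The resulting trial point has $\theta=O(M\eta)\le\delta$ and lies within $O(\eta)$ of our arc, so it satisfies (2.2). □

**Theorem 1.** *Let Assumptions 1 and 2 hold with $n_0=2<n$. Suppose that $s_1\ge\mu$ on $X$, where $0<\mu\le\min\{\sigma,L\Delta/\sigma\}$. Then Algorithm 1 finds an $\epsilon$-solution after at most*
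$$C\Big(\frac{L\Delta}{\sigma\mu}+\frac M\mu\Big)\Lambda^4+C\log\log\Big(4+\frac{\mu^2}{L\epsilon}\Big)$$
*evaluations, where $C$ is an absolute constant.*

**Proof.** By (2.2) and the Lipschitz property of $b$, the balls of radius $\kappa b_i/5$ about the entries are disjoint. Follow $\xi$ from $\xi(f(x_i))$ towards $t=0$ until it leaves the $i$th ball. This gives a piece of $\xi([\tau/2,\Delta+\tau])$ of length at least $\kappa b_i/10$, on which $b\le2b_i$.

Using $\xi'=J^{-1}v$ and the second inequality in (3.1), the number of entries is at most
$$\frac{20}\kappa\int_{\tau/2}^{\Delta+\tau}\frac{\|\xi'\|}{b(\xi)}\,dt\le\frac{20}{\kappa\mu}\int_{\tau/2}^{\Delta+\tau}\Big(\frac1\sigma+\frac Mt+\frac1{\max\{\mu,(\Delta-t)/M\}}\Big)dt=O\Big(\frac\Delta{\sigma\mu}+\frac{M\Lambda}\mu\Big).$$
By Lemma 3, each new entry costs $O(\Lambda^3)$ evaluations. By Lemma 4, Step 4 is therefore reached, with $\|c\|\le\tau+\delta\le\mu^2/2$. Each Newton step then gives $\|c(x^+)\|\le\|c(x)\|^2/(2\mu^2)$, which accounts for the last term. □

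### 3.2. Analysis of Algorithm 2

No lower bound on $s_1$ is assumed from here on. Constants may depend on $q$ and $D$.

**Lemma 5.** *In a curve step,*
$$|F'(p)|\ge\frac{\beta\,s_1(z(p))}{1.1\,b}\qquad(|p|\le r). \tag{3.3}$$
*The step costs $O(\Lambda^2)$ evaluations, moves $x$ by at most $\beta/19$, preserves (2.4), and does not raise $t$ by more than $\mu^2/2$. Unless it sets $t=0$ or ends at a $\mu$-singular point, it has $i=I$, and both $F(p_*)$ and the new $t$ lie in $(0,t-\mu\beta/200]$.*

**Proof.** For (3.3) we may assume that $J(z(p))$ is nonsingular. Since $Jz'=F'v$ and $\|z'\|\ge1$, Lemma 2 gives $|F'|\ge\max\{s_1,s_1s_2/a_1\}$ at $z(p)$. If $b=\beta$, use the first term. Otherwise use the second, with $a_1(z(p))\le1.1b$ and $s_2(z(p))\ge\beta$.

As $b\ge\mu/2$, Lemma 1 gives $\|z(0)-x\|\le2.2\delta/\mu$. Hence $|F_0-t|\le10^{-5}\mu^2$, and $F'(0)$ is within $10^{-5}\mu$ of $v^TJ(x)V<-\mu$. By (3.3), $F'\le-0.9m$ on the first cell. Each $F_i$ has error at most $\min\{mh/20,\delta/200\}$, so $\Phi_1<\Phi_0$.

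If $\Phi_I>\Phi_0$, the triple $(0,1,I)$ is a bracket. Repeatedly halving its longer side finds $i$ with $O(\log I)$ values. By the mean value theorem, $F'<0$ somewhere in the cell to the left of $i$, and $F'>-m/2$ somewhere in the cell to its right. Thus $|F'|\le m/2$ at some point of these cells. There $s_1\le0.55\mu$ by (3.3), so the computed point $i$ is $\mu$-singular.

If $\Phi_I\le\Phi_0$, then $F_I\le F_0-\mu\beta/160$. This gives the stated decrease, since $\beta\ge\mu/2$. If also $F_I>\delta/4$, then $F(p_*)>0$.

In both cases $F_i\le F_0$. Adjacent values differ by at most $\delta/8$, so (2.4) also holds when $t$ is set to zero. The cost and the displacement follow from Lemma 1. □

**Lemma 6.** *Given (2.5), Move$(j,k)$ is well defined. It either stops at a $\mu$-singular point with $\|c-y\|\le3\rho$, or returns a point within distance $R$ of $x$ with $\|c-y\|\le\delta$.*

**Proof.** We use induction in the lexicographic order. Newton's method in Track starts with $s_1>\mu$ and residual at most $\mu^2/3$. By Kantorovich's theorem [19], it converges quadratically and moves $x$ by at most $\mu$.

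Every curve step that is not the last operation of Track moves $x$ by at most $11/\mu$ times the decrease in $t$. For $k=0$ the total displacement is thus at most $22\rho/\mu+T_1/38\le R$. All residuals at the iterates are within $\mu^2$ of the segment, which gives the bound $3\rho$.

Let $k\ge1$. By Lemma 1(iii), the least computed value of $\psi$ satisfies
$$\bar\psi=d+\kappa'\mu\|\bar p\|/16\le\min_l\psi(p_l)+\delta\le2\rho. \tag{3.4}$$
Since $\kappa'=1000\kappa$, we get $\|\bar p\|\le0.032R$ and $\|\bar x-x\|\le0.132R$.

By induction, each operation of Track$(j)$ except the last moves the point by at most $1/(\kappa'\mu)$ times the decrease in $t$. The last operation and the calls of Move$(j,k-1)$ each move it by at most $R'$. The point therefore stays within $0.134R+3R'\le R/4$ of $x$. There $s_{j+1}\ge19R\ge20R'$, so all calls satisfy (2.5).

All intermediate targets lie within $d$ of $y$. A stopping point thus has $\|c-y\|\le2\rho+3\rho'+\mu^2\le3\rho$. □

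**Lemma 7.** *The expected cost of Move$(j,k)$ is $O(H^{q-1}N_j\Lambda^2)$, uniformly over inputs satisfying (2.5).*

**Proof.** We use the same induction. For $k=0$ there are $O(1+\rho/\mu^2)=O(N_j)$ curve steps.

Let $k\ge1$. The samples, the Newton steps and the calls of Move$(j,k-1)$ are within the bound. For $2\le i<j$ there are $O(T_j/T_i)$ calls of Move$(i,D)$, and $N_iT_j/T_i=O(N_j)$. A curve step with $s_2\ge T_1$ either is the last one or lowers $t$ by at least $K\mu^2/400$, so there are $O(N_j)$ of these.

It remains to count the other curve steps of Track$(j)$, which we call *slow*. They start at points where $s_{i+1}<T_i$ for all $1\le i<j$.

*Charging the slow steps.* In a slow step, call $p\in[r/2,r]$ *good* if $0<F(p)\le t-\mu\beta/200$ and $s_1(z(p))>0$. If $p_*$ is good, let $A$ be the set of good $p$ with $F(p)\ge F(p_*)$. Otherwise let $A$ be empty. Put $\lambda=2|A|/r$, and call the points of $z(A)$ *charged*.

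Given the past, let $\pi$ be the probability that $p_*$ is good. The symmetry of two independent draws gives $\mathbb E\lambda\ge\pi^2/2$. If $p_*$ is not good, Lemma 5 shows that the step is the last one of this Track. Since $\pi^2/2+1-\pi\ge1/2$, summing over the steps gives
$$\mathbb E(\text{number of slow steps})\le2+2\,\mathbb E\sum\lambda. \tag{3.5}$$

In a slow step $s_2(z(p))\le2.06\beta$. By (3.3),
$$\lambda\le100\int_A\frac{|F'(p)|}{(s_1s_2)(z(p))}\,dp. \tag{3.6}$$
The sets $F(A)$ of different steps are disjoint. Indeed, if Track continues, the new $t$ is at most $F(p_*)+\delta$, and all later charged values are at least $\mu^2/400$ below it.

*Locating the charged points.* From now on $z(\cdot)$ is the $j$-dimensional chart of the Move. Put
$$E=\{p:\|p\|\le R,\ \psi(p)<\min_{l\ge1}\psi(p_l)\}.$$
A further uniform sample is strictly best among $N_j+1$ samples with probability at most $1/(N_j+1)$. Hence $\mathbb E|E|=O(R^j/N_j)$.

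Consider a point $\hat z$ charged by a step that starts at $y(u)$. Here $u\ge\rho'/2$, and $c(\hat z)=y(u')$ with $u\le u'\le d-\rho'/2$. The displacement bounds in the proof of Lemma 6 give
$$\|\hat z-\bar x\|\le2R'+\frac{u-\rho'/2}{\kappa'\mu}\le\frac{4u}{\kappa'\mu}.$$
So $\hat z$ lies in $Q$. Since $c(\hat z)-y\in\operatorname{range}U$, it equals $z(p)$ for some $p$. Also $\|\varphi(p)\|\le d-u'+\rho'/4\le d-u/2$. Therefore
$$\psi(p)\le\bar\psi-u/2+u/4\le\bar\psi-\rho'/8<\bar\psi-\delta,$$
and $p\in E$ by (3.4). All charged points thus belong to $z(E_0)$, where
$$E_0=\{p\in E:\ s_1(z(p))>0,\ \ s_{i+1}(z(p))\le2T_i\text{ for }1\le i<j\}.$$
This set depends on the samples but not on the offset $o$.

*Averaging over the offset.* For $y'\in y+\operatorname{range}U$, let $W(y')$ be the sum of $1/(s_1s_2)(z(p))$ over all $p\in E_0$ with $c(z(p))=y'$. By (3.6), disjointness and the one-dimensional area formula,
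$$\sum\lambda\le100\int W(y(u))\,du .$$
Lemma 1(iii) applies on $E_0$, because $2T_{j-1}\le5R$. The $j$-dimensional area formula gives
$$\int W=\int_{E_0}\frac{|\det\varphi'|}{s_1s_2}\,dp\le4^j|E|\prod_{i=2}^{j-1}T_i\le4^j|E|\,\mu^{j-2}\frac{N_j}K .$$
The offset is uniform in a $(j-1)$-dimensional ball of radius $\rho'/4=\kappa'\mu R/(4H)$. By Fubini's theorem,
$$\mathbb E\sum\lambda=O\Big(\Big(\frac H{\mu R}\Big)^{j-1}\frac{\mu^{j-2}R^j}K\Big)=O\Big(\frac{H^{j-1}R}{\mu K}\Big)=O(H^{q-1}N_j).$$
Now apply (3.5) and Lemma 5. □

**Theorem 2.** *Let Assumptions 1 and 2 hold with $2\le n_0<n$. Let $0<\mu\le\min\{\sigma,L\Delta/\sigma\}$ and $0<\alpha<2^{1-n_0}$, and take the least $D$ with $2^{1-n_0}(1-(n_0-1)/D)\ge\alpha$. Then Algorithm 2 always terminates, at an $\epsilon$-solution or at a $\mu$-singular point of $X$. Its expected number of evaluations is at most*
$$C\,\frac{L\Delta}{\mu^2}\Big(\frac\mu\sigma\Big)^{\alpha}\Lambda^2+C\log\log\Big(4+\frac{\mu^2}{L\epsilon}\Big),$$
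*where $C$ depends only on $n_0$ and $\alpha$. In particular, if $s_1>\mu$ on $X$, the output is an $\epsilon$-solution.*

**Proof.** In Step 2, a damped step lowers $\|c\|$ by at least $\mu^2/2$, and a full step gives $\|c(x^+)\|\le\|c(x)\|^2/(2\mu^2)$, as in [3]. If $H<10^6$, then $\sigma/\mu$ is bounded in terms of $q$ and $D$, and this proves the result.

Otherwise every call in Step 1 starts in $X$, where $s_{q+1}\ge\sigma=20R_{q,D}$. Hence (2.5) holds. Each Track is finite by Lemma 5 and induction. By Lemma 6, a stopping point has $\|c\|\le\Delta+3\rho_{q,D}<2\Delta$.

There are $O(\Delta/(\sigma\mu))$ calls in Step 1. By Lemma 7, their total expected cost is
$$O\Big(\frac\Delta{\sigma\mu}\cdot\frac{H^{q-1}\sigma}{\mu K}\,\Lambda^2\Big)=O\Big(\frac\Delta{\mu^2}\,K^{-1+(q-1)/D}\Lambda^2\Big).$$
The choice of $D$ gives the first term of the bound. Step 2 then starts with $\|c\|\le\delta$ and contributes the second. □

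**Remark.** If $\sigma\le L\Delta/M$, which can be arranged by lowering $\sigma$, all charts and Newton steps stay in $X$. Assumption 1 is then needed only on $X$. It holds there for every $C^2$ system with $X$ bounded.

## 4. Concluding remarks and an example

The following example shows that the exponent in Theorem 1 is optimal. It uses the chain and rotation technique of [20].

**Example 1.** Let $N\ge1$, $n=2N+1$, $\Delta=1/200$ and $\lambda=\Delta/(3N)$. Let $\chi(t)$ equal $0$, $(t+\frac14)^2$ and $t$ on $t\le-\frac14$, $|t|\le\frac14$ and $t\ge\frac14$, respectively. Let $h(0)=0$ and $h'(t)=\min\{1,\max(0,8t)\}$. With subscripts now denoting coordinates, define
$$c_1=\Delta-\lambda\Big(x_1+\sum_{j=2}^{N+1}h(x_j)\Big),\qquad c_{j+1}=x_{j+1}-\chi(x_j+x_{j+1}-1)\quad(1\le j\le N),$$
and $c_j=x_j$ for $j>N+1$. The starting point is the origin.

**Proposition 1.** *For every deterministic method and every $N\ge1$, there is a system with the following properties. It satisfies Assumptions 1 and 2 with $n_0=2$, $L=7$, $M=3$, $\sigma=0.7$ and $\Delta=1/200$. It has $s_1\ge\mu=1/(3000N)$ on $X$. The first $N$ points evaluated by the method all have $\|c\|>\Delta/2$.*

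**Proof.** Consider Example 1. The bounds $L$ and $M$ hold because $\chi'$ and $h'$ take values in $[0,1]$ and have Lipschitz constants 2 and 8.

Let $x\in X$, so that $|c_j(x)|<0.01$ for all $j$. Put $t_j=x_j+x_{j+1}-1$ and $d_j=\chi'(t_j)$. Then
$$x_{j+1}=\chi(t_j)+c_{j+1},\qquad x_j=1+t_j-\chi(t_j)-c_{j+1}\le1.01 .$$
If $d_j<1$, then $x_{j+1}<0.26$. If $d_{j+1}>0$, then $x_{j+1}>0.74$. So $(d_j)$ has the form $(1,\dots,1,d,0,\dots,0)$, with $d<1$ in some position $k$. If all $d_j=1$, take $k=N+1$ and $d=0$.

It follows that rows $2,\dots,n$ of $J$ are orthogonal and have length at least $1/\sqrt2$. This gives Assumption 2. Their kernel is spanned by $(1-d)e_k+de_{k+1}$.

We have $x_k>1/8$ if $k>1$, and $x_{k+1}>d^2/4-0.01>1/8$ if $d>3/4$. Thus the derivative of $c_1$ along a unit kernel vector has modulus at least $\lambda/4$. Since $\|\nabla c_1\|\le1/400$, we obtain $\|J^{-1}\|\le\sqrt2+4.02/\lambda\le5/\lambda=1/\mu$.

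If $x\in X$ and $x_{N+1}=0$, then $c_1\ge\Delta-1.01\lambda N>\Delta/2$. Hence every point with $x_{N+1}=0$ has $\|c\|>\Delta/2$.

Now take $Uc(U^Tx)$, where $U=(u_1,\dots,u_n)$ is orthogonal and $u_1=e_1$. This system has the same constants. If $u_j^Tx=0$ for $k<j\le N+1$, its value and Jacobian at $x$ depend only on $u_1,\dots,u_{k+1}$. On receiving the $k$th query, choose $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to all queries so far. This is possible for $k\le N$ because $n=2N+1$. The answers are consistent with one system, and the first $N$ queries are orthogonal to $u_{N+1}$. □

The constants in both algorithms are large, and we make no claim about their practical speed. For $n_0\ge3$ we do not know the optimal power of $\mu$, and Theorem 2 is not claimed to be sharp. We also leave open whether the rate of Theorem 1 can be attained when $J$ may be singular on $X$.
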